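# Exponential Convergence of the Pseudospectral Knotting Method for a Class of Bang-Bang Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the Legendre pseudospectral knotting method, in which the mesh points are decision variables. The system is single-input and in feedback linearizable normal form, the data are analytic, and the cost is affine in a bounded control. The optimal solution is assumed to be unique and bang-bang, and to satisfy standard regularity and second-order sufficient conditions. Suppose the number of switches exceeds neither the state dimension $r$ nor the number of knots. We prove that the global minimizers of the unrelaxed discrete problem, over a bounded search region, converge exponentially, and that the knots locate the switching times at an exponential rate. For $r\ge2$, the same holds for any number of switches under coarse bounds on the knots. Without such bounds, exponential convergence can fail with $r+1$ switches. For Gauss and Radau collocation with free knots, it can fail with one switch.

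## I. INTRODUCTION

Pseudospectral (PS) methods [7] owe much of their use in optimal control to the exponential rate at which polynomials approximate analytic functions. A jump in the control destroys that rate. The remedy proposed by Ross and Fahroo [14] is the PS knotting method. The time interval is divided at points called knots, the Legendre PS discretization is applied on each piece, and the knots become decision variables. The hope is that the optimizer will move the knots onto the switching times and restore exponential accuracy.

Existing theory does not decide whether this happens. Kang, Gong and Ross [12] studied discontinuous controls on a single interval, as a preparation for the analysis of knotting. They proved feasibility with relaxed constraints, and convergence without a rate under an assumption that the discrete solutions have suitable limits. The rates of Kang [11] require smooth solutions and added regularization. Those of Hager et al. [10] require a coercivity condition that excludes bang-bang control. For bang-bang problems, first-order estimates are known for Euler's scheme [13], and second-order estimates for a special scheme in the linear-quadratic case [15]. Trélat and Mortari [18] obtain geometric convergence for a different multiple-arc method on state-constrained problems. We know of no convergence theorem for PS collocation with free knots.

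An accurate discrete solution is easy to construct by placing the knots at the switches. The difficulty is to show that the optimizer prefers it. The control bounds hold only at the nodes, so a misplaced knot may give a cost below the true minimum. Eide, Hager and Rao [6] showed that this occurs for Radau collocation and modified the scheme; see [2] for Gauss collocation. The Legendre-Gauss-Lobatto (LGL) scheme used in [12], [14] differs from these in having a singular differentiation matrix, which is often regarded as a drawback [8], [1].

In this paper, we show that this singularity makes knotting work. For a system of dimension $r$ in normal form, it forces $r$ linear relations among the nodal values on each subinterval. One relation is enough to make a misplaced switch raise the discrete cost (Lemma 2), and $r$ relations suffice for $r$ switches. We deduce exponential convergence for analytic problems with a unique, regular bang-bang solution, provided the knots can reach the switches and no admissible subinterval contains more than $r$ of them (Theorem 2). No constraint is relaxed, the control values on the arcs are not prescribed, and no convergence property of the discrete solutions is assumed. Theorem 3 shows that the number $r$ is sharp. Singular arcs and pure state constraints are not covered.

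## II. THE PROBLEM AND ITS DISCRETIZATION

**Problem B:** Minimize

$$J=\int_{-1}^1\big[F_0(t,x)+F_1(t,x)u\big]dt+E(x(-1),x(1))\tag{1}$$

subject to

$$\dot x_i=x_{i+1}\ \ (1\le i<r),\qquad \dot x_r=f(t,x)+g(t,x)u,\tag{2}$$

$$|u|\le1,\qquad e(x(-1),x(1))=0.\tag{3}$$

Here $x\in\mathbb R^r$ and $u\in\mathbb R$. The functions $F_0,F_1,f,g$ are real analytic near $[-1,1]\times\mathbb R^r$, $g$ never vanishes, and $E,e$ are $C^2$. Analytic state-dependent bounds $\underline u(t,x)<\overline u(t,x)$ on the control reduce to (3) by an affine change of control, which commutes with the discretization below.

For a multiplier $\mu$, put $\Psi=E+\mu^Te$ and

$$H=F_0+F_1u+\sum_{i<r}\lambda_ix_{i+1}+\lambda_r(f+gu).$$

**Assumption 1:** Problem B has a unique optimal solution $(x^*,u^*)$, with cost $J^*$. There are $\mu$ and $\lambda(t)$ such that, along this solution,

$$\dot\lambda=-H_x,\qquad\lambda(-1)=-\partial_1\Psi,\qquad\lambda(1)=\partial_2\Psi,\qquad u^*=-\operatorname{sgn}\sigma,$$

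where $\sigma=F_1+\lambda_rg$. The zeros $\tau_1<\dots<\tau_s$ of $\sigma$, $s\ge1$, are simple and lie in $(-1,1)$.

The control cancels from the expression for $\dot\sigma$. Hence $\sigma$ is piecewise analytic and $\dot\sigma$ is Lipschitz. We set $\tau_0=-1$ and $\tau_{s+1}=1$.

For small $\xi=(\xi_0,\xi_1,\dots,\xi_s)\in\mathbb R^r\times\mathbb R^s$, let $(x_\xi,u_\xi)$ be the bang-bang trajectory obtained by moving the initial state to $x^*(-1)+\xi_0$ and the switches to $\tau_j+\xi_j$. Denote its cost and endpoint residual by $J(\xi)$ and $e(\xi)$.

**Assumption 2:** The derivative $e'(0)$ is surjective, and the Hessian of $J(\xi)+\mu^Te(\xi)$ at $0$ is positive definite on its kernel.

This is the usual second-order condition for bang-bang control [3].

Let $L_N$ be the Legendre polynomial of degree $N$. The LGL nodes $t_0<\dots<t_N$ are the zeros of $(1-t^2)\dot L_N$. The weights are

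$$w_k=\frac{2}{N(N+1)L_N(t_k)^2},$$

and $D$ denotes the differentiation matrix at the nodes. The knots

$$-1=a_0\le a_1\le\dots\le a_q\le a_{q+1}=1$$

range over a closed set $\mathcal A$ that does not depend on $N$. On each subinterval $I=[a_l,a_{l+1}]$, we use the affine images $t_{Ik}$ of the nodes and the weights $w_k|I|/2$. Write $Q_I$ for this quadrature rule and $Q=\sum_IQ_I$. Functions are evaluated at a knot from within $I$. Finally, fix a search bound $M>\max|x^*|$.

**Problem $\mathrm B^N$:** Find $a\in\mathcal A$ and nodal values $\bar x_{Ik},\bar u_{Ik}$ that minimize

$$\bar J^N=Q[F_0+F_1\bar u]+E$$

subject to the following constraints.

- For every $I$ and $k$, the vector $\sum_jD_{kj}\bar x_{Ij}$ equals $|I|/2$ times the right side of (2) at $(t_{Ik},\bar x_{Ik},\bar u_{Ik})$.
- The states agree at each knot, and $e=0$.
- At every node, $|\bar u_{Ik}|\le1$ and $|\bar x_{Ik}|\le M$.

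Subintervals of zero length contribute nothing and are ignored. Let $x^N$ be the piecewise polynomial interpolant of the nodal states. As in [12], the identities $\dot x_i^N=x_{i+1}^N$ hold for all $t$, and we define

$$v^N=\dot x_r^N,\qquad u^N=\frac{v^N-f(t,x^N)}{g(t,x^N)}.$$

Then $u^N$ interpolates the nodal controls, and on each subinterval

$$\deg v^N\le N-r.\tag{4}$$

**Assumption 3:** (a) For every small $\xi$, some $a\in\mathcal A$ has all the points $\tau_j+\xi_j$ among its knots. (b) For $a\in\mathcal A$, no closed subinterval contains more than $r$ of the points $\tau_1,\dots,\tau_s$.

**Remark 1:** Assumption 3 holds in each of the following cases.

1. We have $s\le r$ and $q\ge s$, and the knots are unrestricted.
2. We have $r\ge2$ and $q=s$, and each $a_j$ ranges over a closed subinterval of $(\tau_{j-1},\tau_{j+1})$ with $\tau_j$ in its interior.

Throughout, $N$ is large, and $C,c>0$ are constants independent of $N$ and the knots. We write $\|\cdot\|$ for the $L^2$ norm and $\mathcal E[\phi]=Q[\phi]-\int\phi$. Degrees refer to each subinterval. We use the classical theorems of Jackson and Bernstein on polynomial approximation of smooth and analytic functions [5].

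## III. EXISTENCE RESULTS

**Theorem 1:** Suppose Assumptions 1, 2 and 3(a) hold. For all large $N$, Problem $\mathrm B^N$ has an optimal solution, and its optimal cost is at most $J^*+Ce^{-cN}$.

*Proof:* By Assumption 2 and the implicit function theorem, for small $\delta>0$ there is $\xi=O(\delta)$ such that the trajectory $x$ with control $(1-\delta)u_\xi$ and initial state $x^*(-1)+\xi_0$ satisfies $e=0$. Its cost is $J^*+O(\delta)$. Its arcs extend to bounded holomorphic functions on complex neighborhoods independent of $\delta$.

On each arc, replace $\dot x_r$ by its Legendre truncation of degree $N-r$, and integrate from the same initial state. This changes $x$, $\dot x_r$ and the control uniformly by at most $Ce^{-2cN}$. The truncation preserves moments of degree less than $r$, so the state at the end of each arc is unchanged.

Take $\delta=e^{-cN}$ and choose the knots by Assumption 3(a). The new trajectory satisfies all the constraints of Problem $\mathrm B^N$. Its nodal values are exponentially close to those of the analytic arcs, on which the quadrature is exponentially accurate. This proves the cost bound. The feasible set is compact, so the minimum is attained. ∎

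## IV. QUADRATURE RESULTS

The rule $Q$ is exact for degree at most $2N-1$. For $\deg p\le N$, it is known [4], [16] that

$$\|p\|^2\le Q[p^2]\le3\|p\|^2,\qquad \|p\|_\infty\le C\log N\max_{I,k}|p(t_{Ik})|.\tag{5}$$

The piecewise $L^2$ projection $\Pi_n$ onto degree $n$ satisfies

$$\|\phi-\Pi_n\phi\|_\infty\le Cn^{-1/2}\|\dot\phi\|.\tag{6}$$

To check this on $[-1,1]$, write $\dot\phi=\sum b_kL_k$ and $\psi=\sum_{k\ge n}b_k(L_{k+1}-L_{k-1})/(2k+1)$. Then

$$\phi-\Pi_n\phi=\psi+\frac{b_nL_{n-1}}{2n+1}+\frac{b_{n+1}L_n}{2n+3}.$$

Now use $|b_k|\le C\sqrt k\|\dot\phi\|$, $\|\psi\|\le C\|\dot\phi\|/n$ and $\|\psi\|_\infty^2\le2\|\psi\|\|\dot\phi\|$. From (5) and (6),

$$|\mathcal E[\phi p]|\le CN^{-1/2}\|\dot\phi\|\,\|p\|\qquad(\deg p<N).\tag{7}$$

In the rest of this section there are no knots. Put $\nu=N+\frac12$, $\Delta(\tau)=\sqrt{1-\tau^2}/N+N^{-2}$, and

$$K(\tau)=-\mathcal E[|t-\tau|],\qquad y_m=-1+\sum_{k\le m}w_k,\qquad A_m=\sum_{k\le m}(-1)^{m-k}\sqrt{w_k}.$$

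The function $K$ is even, $K(-1)=0$, and $K'(\tau)=2(\tau-y_m)$ on $(t_m,t_{m+1})$. Also

$$w_kL_N(t_k)=(-1)^{N-k}\sqrt{w_0w_k}.\tag{8}$$

Since $Q[L_N]=0$, it follows that $A_m=A_{N-1-m}$.

**Lemma 1:** For all large $N$ and $1\le m\le N-1$:

(a) $y_m-t_m$ and $t_m-y_{m-1}$ lie between $0.42w_m$ and $0.58w_m$;

(b) $0.13w_m^2\le K(t_m)\le1.86\nu^{-2}(1-t_m^2)$;

(c) $A_{m-1}$ and $A_m$ lie between $0.39\sqrt{w_m}$ and $0.61\sqrt{w_m}$;

(d) $\sqrt{w_k}\,(t_m-t_k)\ge0.3w_m^{3/2}$ for $0\le k\le m-2$.

*Proof:* We use the classical Sturm and Sonin comparison arguments [17], keeping track of constants. The function $Z=(1-t^2)\dot L_N$ satisfies $(1-t^2)\ddot Z+N(N+1)Z=0$. Set

$$\alpha=\frac3{4(\nu^2-1)},\qquad R^2=1+\alpha,\qquad t=-R\cos\theta,\qquad Z=\sqrt{\sin\theta}\,W(\theta).$$

Substitution gives

$$W''+\nu^2(1+V)W=0,\qquad V=\frac{N(N+1)\alpha^2}{\nu^2(R^2-t^2)(1-t^2)}.$$

Let $\theta_k$ correspond to $t_k$, and put $\vartheta_k=(k+\frac14)\pi/\nu$ and $b_k=\nu\sin\vartheta_k$. For large $N$, we have $b_1\ge3.92$ and $V\le0.6(\nu\sin\theta)^{-4}$ on $[\vartheta_1,\pi/2]$.

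Define the phase $\varphi$ by $\tan\varphi=\nu W/W'$ and $\varphi(\theta_k)=k\pi$. Then $\varphi'=\nu(1+V\sin^2\varphi)$, and $\varphi(\pi/2)=N\pi/2$ by symmetry. Hence, for $1\le k\le N/2$,

$$0\le\theta_k-\vartheta_k\le\int_{\vartheta_k}^{\pi/2}V\,d\theta\le\frac{0.6}{\nu b_k^3}.\tag{9}$$

Let $U=W'^2+\nu^2(1+V)W^2$. Since $V$ decreases up to $\pi/2$, the function $U$ decreases there and $U/(1+V)$ increases. Also $w_k=2N(N+1)R^2\sin\theta_k/U(\theta_k)$. Stirling's series gives

$$L_N(0)^2=\frac2{\pi\nu}\Big(1-\frac1{8\nu^2}+O(\nu^{-4})\Big),\qquad \dot L_N(0)^2=\frac{2\nu}\pi\Big(1+\frac1{8\nu^2}+O(\nu^{-4})\Big)$$

for even and odd $N$, respectively. Evaluating $U(\pi/2)$, we obtain in both cases

$$w_k=\frac{\pi R}\nu\sin\theta_k\,\frac{1+O(\nu^{-4})}{1+V_k},\qquad0\le V_k\le0.6b_k^{-4}.\tag{10}$$

With $\delta=\pi/(2\nu)$, introduce the model values

$$t_k^0=-R\cos\vartheta_k,\qquad w_k^0=\frac{\pi R}\nu\sin\vartheta_k,\qquad y_k^0=-\frac{R\delta}{\sin\delta}\cos(\vartheta_k+\delta).$$

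By dominated convergence, $\sum_{1\le k\le N/2}b_k^{-3}$ tends to $\pi^{-3}\sum_{k\ge1}(k+\frac14)^{-3}<0.022$. Thus (9), (10) and symmetry give $|w_k/w_k^0-1|\le0.003$ for $1\le k<N$, and

$$\max_{1\le k<N}|t_k-t_k^0|,\quad\sum_{1\le k\le N/2}|w_k-w_k^0|,\quad\max_{0\le k<N}|y_k-y_k^0|\ \le\ 0.05\nu^{-2}.\tag{11}$$

The last bound uses $y_k=-\frac12\sum_{i=k+1}^{N-k-1}w_i$ for $k<N/2$, an identity that also holds for the model values. In particular,

$$\nu^2w_0\to2,\qquad\nu^2w_m\ge12.28,\qquad7.28\le\nu^2(1+t_1)\le7.39.$$

Together with (10), the last estimate yields

$$w_m^2\le10.4\nu^{-2}(1-t_m^2).\tag{12}$$

For (a), use (11) to get

$$\big|\tfrac12(y_{m-1}+y_m)-t_m\big|\le R(1-\delta\cot\delta)+0.1\nu^{-2}\le0.93\nu^{-2}\le0.08w_m.$$

For (b) and (c), symmetry allows us to take $m\le N/2$. We have

$$K(t_{k+1})-K(t_k)=(t_{k+1}-t_k)(t_k+t_{k+1}-2y_k).$$

For $1\le k<m$, (11) shows that the last factor differs from $-\pi^2(t_k+t_{k+1})/(6\nu^2)$ by at most $0.205\nu^{-2}$. Sum over $k$ and use $t_m-t_1\le(t_1^2-t_m^2)/|t_1|$. Since $K(t_1)=(1+t_1)(1+t_1-2w_0)$, we obtain

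$$1.43(1-t_m^2)\le\nu^2K(t_m)\le1.86(1-t_m^2).$$

With (12), this proves (b).

Next, put $d_k=\sqrt{w_k}-\sqrt{w_{k-1}}$. Then

$$|A_m-A_{m-1}|=\big|\sqrt{w_1}-2\sqrt{w_0}-(d_2-d_3+\dots\pm d_m)\big|.$$

Replacing $w_k$ by $w_k^0$ for $k\ge1$ changes this by at most $0.015/\nu$. After the replacement, the $d_k$ are nonnegative and decreasing, because $\sqrt{\sin\theta}$ is concave. The alternating sum therefore lies in $[0,1.21/\nu]$, while $\sqrt{w_1^0}-2\sqrt{w_0}$ lies in $[0.68/\nu,0.69/\nu]$. Thus $|A_m-A_{m-1}|\le0.22\sqrt{w_m}$. Since $A_m+A_{m-1}=\sqrt{w_m}$, (c) follows.

For (d) with $k\ge1$, put $n=m-k\ge2$. Part (a) and the concavity of the sine give $t_m-t_k\ge0.41nw_m$ and $w_k\ge w_m/(n+1)$, which suffice. For $k=0$, (12) gives

$$\sqrt{w_0}(1+t_m)\ge\sqrt2\,\nu w_m^2/20.8.$$

This suffices for $2\le m\le N-2$, where $\nu^2w_m\ge22$. For $k=0$ and $m=N-1$, the two sides of (d) have orders $N^{-1}$ and $N^{-3}$. ∎

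These estimates also show that, for $\tau\in[t_m,t_{m+1}]$, the numbers $w_m$, $w_{m+1}$ and $t_{m+1}-t_m$ are comparable to $\Delta(\tau)$. Moreover,

$$|K(\tau)|\le C\Delta(\tau)^2,\qquad\sum_{|t_k-\tau|\le\ell}w_k\le C(\ell+\Delta(\tau)).\tag{13}$$

**Definition 1:** Call $\tau\in\mathbb R$ *inner* if $|\tau|\le1-(1+t_1)/3$.

- If $\tau$ is not inner, set $h=\max(1-|\tau|,0)$ and $P\equiv-\operatorname{sgn}\tau$.
- If $\tau$ is inner, set $h=\Delta(\tau)$. Let $P(\cos\theta)$ be the convolution of $\operatorname{sgn}(\cos\theta-\tau)$ with the normalized Jackson kernel $(\sin(n\theta/2)/\sin(\theta/2))^{10}$, where $n=\lfloor N/40\rfloor$.

In both cases, put $\Lambda=|P-\operatorname{sgn}(t-\tau)|$.

Thus $|P|\le1$, $\deg P\le N/8$ and $h\le C/N$. For inner $\tau$, the tail of the kernel gives

$$\Lambda\le C(1+N|\theta-\arccos\tau|)^{-9}\le C(1+|t-\tau|/h)^{-4}.$$

Consequently, for every $\tau$ and $0\le b\le2$,

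$$\int|t-\tau|^b\Lambda\,dt\le Ch^{1+b},\qquad Q[(t-\tau)^2\Lambda]\le Ch^2/N.\tag{14}$$

For inner $\tau$, the first bound also holds with $Q$ in place of the integral, by (13).

The next lemma is the central estimate. Its left side can be negative for arbitrary nodal values. It is nonnegative when they come from a polynomial of degree less than $N$, since then $\rho=0$.

**Lemma 2:** Let $N$ be large, $\tau\in\mathbb R$ and $|u_k|\le1$ for $0\le k\le N$. Put $\rho=|Q[L_Nu]|$. Then

$$G:=\int_{-1}^1|t-\tau|\,dt-Q[(t-\tau)u]\ \ge\ c\Big(Q\big[|t-\tau||u-P|\big]+Q\big[|u-P|\big]^2+h^2\Big)-C\big(\sqrt Nh\rho+\rho^2\big).\tag{15}$$

*Proof:* First let $\tau\in[t_m,t_{m+1}]$ be inner. Put $\epsilon_k=-1$ for $k\le m$ and $\epsilon_k=1$ otherwise. Then $G=S+K(\tau)$, where

$$S=\sum_k w_k|t_k-\tau||u_k-\epsilon_k|.$$

By (8),

$$\sum_k(-1)^{m-k}\sqrt{w_k}\,(u_k-\epsilon_k)\ge2A_m-\rho/\sqrt{w_0}.$$

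Only the indices $m,m-2,\dots$ and $m+1,m+3,\dots$ can contribute positive terms. Let $\beta$ be the minimum of $\sqrt{w_k}|t_k-\tau|$ over these indices. Since $\beta/\sqrt{w_0}\le C\sqrt Nh$, we get

$$G\ge K(\tau)+2A_m\beta-C\sqrt Nh\rho.$$

We claim that $K(\tau)+2A_m\beta\ge ch^2$. By reflection, assume that the minimum is attained at some $k\le m$. Write $d=\tau-t_m$. If $m=0$, the expression equals $d^2$, and $d\ge(1+t_1)/3$. If $m\ge1$, Lemma 1 gives

$$K(\tau)\ge0.13w_m^2-1.16w_md+d^2.$$

- If $k=m$, then $2A_m\beta\ge0.78w_md$, and the sum is at least $0.09w_m^2$.
- If $k\le m-2$, then $2A_m\beta\ge0.234w_m^2$, and the sum is at least $0.02w_m^2$.

This proves the claim. Since $|K(\tau)|\le Ch^2$, we conclude that

$$S+h^2\le C\big(G+C\sqrt Nh\rho\big).$$

By (13) and (14), $Q[|t-\tau||u-P|]\le S+Ch^2$, and $Q[|u-P|]\le C(\ell+h)+S/\ell$ for every $\ell>0$. Optimizing in $\ell$ proves (15).

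Now suppose $\tau$ is not inner. By reflection, take $\tau<0$, so that $P=1$. Put

$$S=\sum_{k\ge1}w_k(t_k-\tau)(1-u_k),\qquad m_1=\sum_{k\ge1}w_k(1-u_k),\qquad m_0=w_0(1-u_0).$$

Then $G=h^2+S-(1+\tau)m_0$. Since $|L_N|\le|L_N(-1)|=1$ and $Q[L_N]=0$, we have $m_0\le m_1+\rho$. Since $t_k-\tau\ge2h$ for $k\ge1$, it follows that

$$hm_0\le S/2+h\rho.$$

The nodes with $k\ge1$ and $t_k-\tau\le\ell$ have total weight at most $C\ell$, so $m_1\le C\sqrt S$. Finally,

$$Q[|t-\tau||u-P|]=S+|1+\tau|m_0,\qquad Q[|u-P|]\le2m_1+\rho.$$

These relations give (15). ∎

Inequality (15) is homogeneous under scaling of time. It therefore holds on every subinterval, with $h$ and the weights scaled accordingly.

## V. CONVERGENCE RESULTS

Suppose Assumptions 1–3 hold. Consider any sequence of optimal solutions of Problem $\mathrm B^N$, and write $x,u,v$ for $x^N,u^N,v^N$.

**Lemma 3:** The states $x$ are bounded in $H^1$ and converge uniformly to $x^*$. The controls $u$ converge weakly in $L^2$ to $u^*$, and $Q[|u-u^*|]\to0$.

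*Proof:* The nodal values of $v$ are bounded, so (5) bounds $x$ in $H^1$. Along a subsequence, $x\to x^\infty$ uniformly and $u\to u^\infty$ weakly. The limit satisfies (2) and $e=0$.

Since $u=(v-f)/g$, (7) gives $\mathcal E[\phi u]\to0$ whenever $\phi$ is bounded in $H^1$. Hence $|\int\phi u^\infty|\le\int|\phi|$ for smooth $\phi$, and so $|u^\infty|\le1$. For the same reason, $\bar J^N$ tends to the cost of the limit. Theorem 1 and uniqueness identify the limit as $(x^*,u^*)$.

Finally, $Q[|\sigma||u-u^*|]=Q[\sigma u]+Q[|\sigma|]\to0$. By (13), the nodes near the zeros of $\sigma$ have small total weight. This proves the last assertion. ∎

We compare the discrete solution with a bang-bang trajectory having suitably shifted switches. Let $W_j=[\tau_j-\epsilon,\tau_j+\epsilon]$, with $\epsilon$ small and fixed. By Assumption 3(b) and compactness, we may assume that each subinterval meets at most $r$ of these windows.

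Fix smooth functions $\chi_j$, supported in $W_j$ and equal to one near $\tau_j$. Choose $\xi$ so that $(\hat x,\hat u)=(x_\xi,u_\xi)$ satisfies

$$\hat x(-1)=x(-1),\qquad\int\chi_j\,g(t,x)(u-\hat u)\,dt=0\quad(1\le j\le s).\tag{16}$$

The $j$th integral tends to zero at $\xi_j=0$, and its derivative in $\xi_j$ is $\pm2g$. Thus (16) has a solution with $\xi\to0$. Put

$$\hat\tau_j=\tau_j+\xi_j,\qquad d(t)=\min_j|t-\hat\tau_j|.$$

Let $\hat\sigma(t)=\sigma(t+p(t))$, where $p$ is the polynomial of least degree with $p(\pm1)=0$ and $p(\hat\tau_j)=-\xi_j$. Then

$$\hat u=-\operatorname{sgn}\hat\sigma,\qquad\|\hat\sigma-\sigma\|_{C^1}+\|\hat x-x^*\|_\infty\le C|\xi|.\tag{17}$$

Apply Definition 1 to each $\hat\tau_j$ on each subinterval. This gives piecewise polynomials $P_j$ and errors $\Lambda_j=|P_j-S_j|$, where $S_j=\operatorname{sgn}(t-\hat\tau_j)$. From now on, $h$ denotes the sum of all the corresponding scaled numbers $h$.

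Set $\omega=(|I|/N)^5$ on subintervals having an inner switch, and $\omega=e^{-cN}$ on the others, with $c$ small. An inner switch forces $h\ge c|I|/N^2$. Hence, by (14),

$$\Omega:=\omega+\sum_j(t-\hat\tau_j)^2\Lambda_j,\qquad\kappa^2:=\int\Omega+Q[\Omega]\le C\big(h^2/N+e^{-cN}\big).\tag{18}$$

Call a continuous function *regular* if its branches on the arcs of $\hat x$ extend holomorphically, with neighborhoods and bounds independent of $N$. Both $\hat x$ and $\hat\sigma$ are regular.

**Lemma 4:** (a) Every regular $\phi$ has a piecewise polynomial approximation $\tilde\phi$, of degree at most $N/4$, with $|\tilde\phi-\phi|\le C\sqrt\Omega$. If $\phi$ is also $C^1$, then $|\tilde\phi-\phi|\le C\Omega$.

(b) Let $\tilde x$ be this approximation of $\hat x$, and put $\zeta=x-\tilde x$. Let $\Phi(t,x)$ be an analytic function plus $\hat\sigma(t)$ times an analytic function. If $\tilde\Phi$ and $\tilde\Phi_x$ denote the approximations of $\Phi(t,\hat x)$ and $\Phi_x(t,\hat x)$, then

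$$\Phi(t,x)=\tilde\Phi+\tilde\Phi_x\zeta+O(|\zeta|^2+\Omega).\tag{19}$$

*Proof:* Let $\psi_j$ be half the difference between the right and left branches of $\phi$ at $\hat\tau_j$, multiplied by a fixed smooth cutoff equal to one near $\tau_j$. Define

$$\phi^\sharp=\phi+\sum_j\psi_j(P_j-S_j).$$

On a subinterval without an inner switch, $\phi^\sharp$ is a single analytic branch. On any other subinterval, $\phi^\sharp=\phi_0+\sum\psi_jP_j$, where $\phi_0=\phi-\sum\psi_jS_j$ and the $\psi_j$ are bounded in $C^5$. The theorems of Bernstein and Jackson, respectively, give $\tilde\phi=\phi^\sharp+O(\omega)$ of degree at most $N/4$.

We have $\psi_j=O(|t-\hat\tau_j|)$, and $\psi_j=O(|t-\hat\tau_j|^2)$ when $\phi$ is $C^1$. This proves (a).

For (b), let $\psi_j^x$ and $\psi_j^\Phi$ belong to $\hat x$ and $\Phi(t,\hat x)$. Since $\hat\sigma$ is $C^1$, the chain rule gives

$$\psi_j^\Phi-\Phi_x(t,\hat x)\psi_j^x=O(|t-\hat\tau_j|^2).$$

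Therefore

$$\tilde\Phi=\Phi(t,\hat x)+\Phi_x(t,\hat x)(\tilde x-\hat x)+O(\Omega)=\Phi(t,\tilde x)+O(\Omega).$$

The same holds for $\Phi_x$. Taylor expansion at $\tilde x$ proves (19). ∎

The control $\hat u$ is a constant plus a signed sum of the $S_j$. Replace each $S_j$ by $P_j$ to obtain $\tilde u$, and put

$$\tilde v=\tilde f+\tilde g\tilde u,\qquad\eta=v-\tilde v.$$

Then $\deg\tilde v\le3N/8$, and $\deg\eta\le N-r$ by (4). By (19),

$$g(t,x)(u-\tilde u)=\eta-(\tilde f_x+\tilde g_x\tilde u)\zeta+O(|\zeta|^2+\Omega).\tag{20}$$

At the nodes, where $u$ is bounded, this gives

$$\eta=g(t,\hat x)(u-\tilde u)+O(|\zeta|+\sqrt\Omega).\tag{21}$$

We measure the deviation of the discrete solution by

$$\Theta=Q\big[d\,|u-\tilde u|\big]+Q\big[|u-\tilde u|\big]^2+h^2.$$

Lemma 3 gives $\Theta\to0$. Call a quantity *negligible* if its absolute value is at most $o(1)(\Theta+|\xi|^2)+Ce^{-cN}$.

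**Lemma 5:** Let $z=x-\hat x$ and $\Xi=\|z\|+|z(1)|+\|\zeta\|+\kappa$. Then

$$\Xi\le C\big(\Theta^{3/4}+N^{-1/2}\Theta^{1/2}+e^{-cN}\big).\tag{22}$$

In particular, $\Xi^2$, $\Xi\sqrt\Theta$ and $\Xi|\xi|$ are negligible.

*Proof:* We estimate $\int\phi\,g(t,x)(u-\hat u)\,dt$ for $\|\phi\|_{H^1}\le1$. By (16), we may subtract $\sum\phi(\hat\tau_j)\chi_j$ from $\phi$. We may thus assume $\|\phi\|_{H^1}\le C$ and $|\phi|\le C\sqrt d$. By (14), replacing $\hat u$ by $\tilde u$ then changes the integral by $O(h^{3/2})$.

Insert (20). Exactness of the quadrature gives $\int\phi\eta=Q[(\Pi_N\phi)\eta]$. In the term linear in $\zeta$, both $\phi$ and $\Pi_N\phi$ can be replaced by $\Pi_{\lfloor N/2\rfloor}\phi$, with error $O(N^{-1/2}\|\zeta\|)$. The resulting product is integrated exactly. Hence

$$\int\phi\,g\,(u-\hat u)\,dt=Q\big[(\Pi_N\phi)\,g\,(u-\tilde u)\big]+O\big(h^{3/2}+N^{-1/2}\Xi+\Xi^2\big).$$

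By (6), $|\Pi_N\phi|\le C(\sqrt d+N^{-1/2})$. The Cauchy–Schwarz inequality therefore bounds the sum on the right by $C(\Theta^{3/4}+N^{-1/2}\Theta^{1/2})$.

Let $Y(t)=\int_{-1}^tg\,(u-\hat u)$. Testing with $\phi=1$ and $\phi=\int_t^1Y$, suitably normalized, gives

$$\|Y\|+|Y(1)|\le C\big(\Theta^{3/4}+N^{-1/2}\Theta^{1/2}+N^{-1/2}\Xi+\Xi^2\big).$$

The dynamics give $|z(t)|\le|Y(t)|+C\int_{-1}^t|z|$. By Gronwall's inequality, $\|z\|+|z(1)|$ obeys the same bound. Finally, $\|\zeta\|\le\|z\|+C\kappa$. Since $\Xi\to0$, we can absorb the last two terms, and (18) yields (22). ∎

Put $\Phi_1=(F_1-\hat\sigma)/g$ and $\Phi_0=F_0-\Phi_1f$. Along any trajectory of (2),

$$F_0+F_1u=\Phi_0+\Phi_1\dot x_r+\hat\sigma u.\tag{23}$$

**Lemma 6:** The error $\mathcal E[\Phi_0(t,x)+\Phi_1(t,x)v]$ is negligible.

*Proof:* By (7), the error is $O(N^{-1/2})$. This suffices when $\Theta>N^{-1/4}$, so assume $\Theta\le N^{-1/4}$. Then (22) shows that $\Xi^2\log N$ is negligible.

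Apply (19) to both functions. By (5), $|v|+|\eta|\le C\log N$, so the remainders contribute $O(\Xi^2\log N)$. Write $v=\tilde v+\eta$. All polynomial terms are integrated exactly, except possibly $\tilde\Phi_{1x}\zeta\eta$.

Fix $I$ and consider the at most $r$ indices $j$ for which $W_j$ meets $I$. Let $p=\prod(t-\hat\tau_j)$ over these indices. Let $b$, of degree less than $r$, be the Lagrange interpolant of $\Phi_{1x}(t,\hat x)$ at these points. If there are none, take $p=1$ and $b=0$. On $I$,

$$|p|\le Cd,\qquad|\tilde\Phi_{1x}-b|\le C(|p|+\sqrt\Omega).$$

The product $b\zeta\eta$ has degree at most $(r-1)+N+(N-r)=2N-1$, so it is integrated exactly. Also $\deg(p\eta)\le N$. Hence (5) and (21) bound both the continuous and the discrete $L^2$ norm of $p\eta$ by $C(\sqrt\Theta+\Xi)$. The remaining error is $O(\Xi\sqrt\Theta+\Xi^2\log N)$, which is negligible. ∎

**Lemma 7:** Up to a negligible term,

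$$Q[\hat\sigma u]-\int\hat\sigma\hat u\,dt\ge c\,\Theta.\tag{24}$$

*Proof:* The left side equals $Q[|\hat\sigma||u-\hat u|]-\mathcal E[|\hat\sigma|]$. Put $\gamma_j=|\dot{\hat\sigma}(\hat\tau_j)|\ge c$. The function $|\hat\sigma|-\sum\gamma_j|t-\hat\tau_j|$ is regular and $C^1$. By Lemma 4, its quadrature error is $O(\kappa^2)$.

On $W_j$, we have $|\hat\sigma|\ge\gamma_jd-C_0d^2$, with $C_0$ independent of $\epsilon$. Outside $W=\bigcup W_j$, we have $|\hat\sigma|\ge c$. Note also that $\Lambda_j\le C\Omega$ outside $W_j$. Thus the left side of (24) is at least

$$\sum_{I\cap W_j\ne\emptyset}\gamma_jG_{Ij}+c\,Q\big[1_{W^c}|u-\tilde u|\big]-2C_0\epsilon\,Q\big[1_Wd\,|u-\tilde u|\big]-C\kappa^2,\tag{25}$$

where, with $\mathcal E_I$ the quadrature error on $I$,

$$G_{Ij}=Q_I\big[1_{W_j}d\,|u-\hat u|\big]-\mathcal E_I\big[|t-\hat\tau_j|\big].$$

Choose $\epsilon_j=\pm1$ so that $\hat u=\epsilon_jS_j$ on $W_j$. Let $u^j$ equal $\epsilon_ju$ on $W_j$ and $S_j$ elsewhere. Then $G_{Ij}$ is the left side of (15), on $I$, for $u^j$ and $\hat\tau_j$. Moreover,

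$$u^j-P_j=\epsilon_j1_{W_j}(u-\tilde u)+O(\Omega).\tag{26}$$

It remains to bound $\rho=|Q_I[L_Nu^j]|$, with $L_N$ transferred to $I$. Let $\ell$ be the Lagrange polynomial that equals one at $\hat\tau_j$ and vanishes at the other switches whose windows meet $I$. Assumption 3(b) gives $\deg\ell<r$. Hence $\deg(\ell\eta)<N$, and

$$Q_I[L_N\ell\eta]=0.$$

On $I$, we have $\ell\,g(t,\hat x)=g(\hat\tau_j,\hat x(\hat\tau_j))1_{W_j}+O(d)$. Insert (21) and (26), and use $Q_I[L_NP_j]=0$, $|L_N|\le1$ and $Q_I[L_N^2]\le C/N$. The result is

$$\rho\le C(\Theta+N^{-1/2}\Xi).$$

Since $h\le C/N$ and $h\le\sqrt\Theta$, the quantity $\sqrt Nh\rho+\rho^2$ is negligible.

Lemma 2 and (26) now bound the first sum in (25) from below, up to a negligible term, by

$$c_0\Big(Q\big[1_Wd\,|u-\tilde u|\big]+Q\big[1_W|u-\tilde u|\big]^2+h^2\Big).$$

The constant $c_0$ does not depend on $\epsilon$. We may therefore take $\epsilon\le c_0/(4C_0)$ from the outset, and (24) follows. ∎

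We can now prove the main result.

**Theorem 2:** Suppose Assumptions 1–3 hold. For any sequence of optimal solutions of Problem $\mathrm B^N$, with knots $a_l^N$, there are $C,c>0$ such that, for all large $N$,

$$|\bar J^N-J^*|+\|x^N-x^*\|_\infty+\|u^N-u^*\|_{L^2}+\max_j\min_l|a_l^N-\tau_j|\le Ce^{-cN}.\tag{27}$$

*Proof:* On the space of $H^1$ functions with $\dot x_i=x_{i+1}$ for $i<r$, define

$$\mathcal L[x]=\int(\Phi_0+\Phi_1\dot x_r)\,dt+\Psi(x(-1),x(1)).$$

If $\hat\sigma$ is replaced by $\sigma$, Assumption 1 shows that the first variation at $x^*$, in any direction $y$, is

$$-\int(\dot\lambda^Ty+\lambda^T\dot y)\,dt+[\lambda^Ty]_{-1}^1=0.$$

We eliminate $\dot x_r$ as in Goh's transformation [9]. Let $\Gamma(t,x)$ be the primitive of $\Phi_1$ with respect to $x_r$ that vanishes at $x_r=0$. Then

$$\mathcal L[x]=\int\Big(\Phi_0-\Gamma_t-\sum_{i<r}\Gamma_{x_i}x_{i+1}\Big)dt+[\Gamma]_{-1}^1+\Psi.$$

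The integrand is smooth in $x$ and affine in $\hat\sigma$ and $\dot{\hat\sigma}$. On uniformly bounded functions, the derivative of $\mathcal L$ is therefore Lipschitz for the norm $\|y\|+|y(-1)|+|y(1)|$. By (17), it has size $O(|\xi|)$ at $\hat x$. Hence

$$|\mathcal L[x]-\mathcal L[\hat x]|\le C\,\Xi\,(|\xi|+\Xi).\tag{28}$$

The function $J(\xi)+\mu^Te(\xi)$ is stationary at zero by Assumption 1. By Assumption 2, adding a large multiple of $|e(\xi)|^2$ makes its Hessian positive definite. Since the discrete solution satisfies $e=0$, we have $|e(\xi)|\le C|z(1)|$. Therefore

$$J(\xi)+\mu^Te(\xi)\ge J^*+c|\xi|^2-C\,\Xi^2.\tag{29}$$

By (23),

$$\bar J^N-J(\xi)-\mu^Te(\xi)=\mathcal L[x]-\mathcal L[\hat x]+\mathcal E[\Phi_0+\Phi_1v]+Q[\hat\sigma u]-\int\hat\sigma\hat u\,dt.$$

Combining (28), (29) and Lemmas 5–7 gives

$$\bar J^N-J^*\ge c(\Theta+|\xi|^2)-Ce^{-cN}.$$

Theorem 1 supplies the opposite bound on the cost. Thus $|\bar J^N-J^*|$, $\Theta$, $|\xi|$, $h$ and $\Xi$ are all exponentially small.

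By Definition 1, each $\hat\tau_j$ lies within $CN^2h$ of a knot. This proves the estimate for the knots. Finally, (5), (14) and (21) give

$$\|\eta\|^2\le C(\sqrt\Theta+\Xi^2),\qquad\|\tilde v-\dot{\hat x}_r\|^2\le C(h+\kappa^2).$$

Also $\|\dot{\hat x}_r-\dot x_r^*\|^2\le C|\xi|$. Hence $x\to x^*$ exponentially in $H^1$, which proves the remaining estimates in (27). ∎

**Remark 2:** In the first case of Remark 1, the knots are entirely free and may outnumber the switches. In the second case, take disjoint ranges for the knots. By (27), these bounds are eventually inactive. Thus, under Assumptions 1–2 with $r\ge2$, the problem with $s$ unrestricted knots has exponentially accurate local minimizers, whatever the value of $s$.

To show the limits of the result, consider the problem

$$\text{minimize }\int_{-1}^1\sigma(t)u\,dt\quad\text{subject to}\quad x_1^{(r)}=u,\quad x(-1)=0,\quad|u|\le1.\tag{30}$$

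Here $\sigma$ is a polynomial whose zeros in $[-1,1]$ are simple and interior. Assumptions 1–2 hold with $\lambda=0$ and $\mu=0$. The knots are unrestricted, and $M$ is large enough to be inactive. Part (b) below is a quantitative version of the phenomenon observed in [6].

**Theorem 3:** (a) For every $r\ge1$, there is a problem (30) with $r+1$ switches for which, with any number of knots, the optimal cost of Problem $\mathrm B^N$ is at most $J^*-cN^{-2}$ for all large odd $N$.

(b) Let $\sigma(t)=t$. Consider a scheme that uses, on each subinterval, an $n$-point rule exact for quadratics, and that admits arbitrary nodal controls in $[-1,1]$. This includes standard Gauss and Radau collocation and the integral Lobatto scheme of [1]. With at least one free knot, its optimal cost is at most

$$J^*-\frac1{32(n+1)^2}.$$

*Proof:* (a) Fix $0<b_1<\dots<b_r<1$, and put

$$p(t)=\prod_j(t-b_j),\qquad\sigma(t)=t\,p(t)\big(\delta+p(t)^2\big),$$

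where $\delta>0$ is small. Place all knots at an endpoint. A nodal control with $|u_k|\le1$ is feasible exactly when its interpolant has degree at most $N-r$. Equivalently,

$$Q[L_N\ell_ju]=0\qquad(1\le j\le r),\tag{31}$$

where the $\ell_j$ are the Lagrange polynomials for $b_1,\dots,b_r$.

Start from the nodal values of $u^*$. At the $n$ nodes nearest to each $b_j$, replace them by $\beta_j\operatorname{sgn}L_N(t_k)$. By (8) and Lemma 1(c), the partial sums of $w_kL_N(t_k)$ are $O(N^{-3/2})$. Summation by parts therefore bounds the left sides of (31) at $\beta=0$ by $CN^{-3/2}$, with $C$ independent of $n$.

The coefficient matrix of $\beta$ in (31) is $nN^{-3/2}(T+o(1))$, where $T$ is diagonal with entries at least $c$. For a sufficiently large fixed $n$, independent of $\delta$, system (31) thus has a solution with $|\beta_j|\le1$. This modification increases the cost by at most $C\delta N^{-2}+O(N^{-4})$.

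The unmodified nodal control has cost

$$J^*-\mathcal E[|\sigma|]=J^*+\sum_j|\dot\sigma(\tau_j)|K(\tau_j)+\frac12\int K\,\ddot\sigma\operatorname{sgn}\sigma\,dt.$$

The last integral is $o(N^{-2})$, since $N^2K$ is bounded and orthogonal to all polynomials of degree at most $2N-3$. The zeros $b_j$ contribute $O(\delta N^{-2})$.

For $N=2m+1$, we have $y_m=0$. Lemma 1(b) and (11) then give

$$K(0)=K(t_m)-t_m^2\le\big(1.86-\pi^2/4+o(1)\big)\nu^{-2}<-\tfrac12\nu^{-2}.$$

Since $|\dot\sigma(0)|\ge|p(0)|^3$, a sufficiently small $\delta$ proves (a).

(b) Define $K$ as before, using the given rule. Exactness for quadratics implies $\int K=0$. On each of at most $n+1$ intervals, $K$ is a monic quadratic. Such a quadratic has $L^1$ norm at least $\ell^3/16$ on an interval of length $\ell$. Hence $\int|K|\ge1/(2(n+1)^2)$, and

$$K(\tau)\le-\frac1{8(n+1)^2}$$

for some $\tau\in(-1,1)$.

Place one knot so that $0$ has relative position $\tau$ in a subinterval $I$ of length at least one, and put any other knots at an endpoint. The nodal control $-\operatorname{sgn}t$ then has cost $J^*+(|I|/2)^2K(\tau)$. ∎
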